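\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Lap}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Level correlations and exact renormalized level spacing\\
in a solvable chiral lattice model at fixed conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a nearest-neighbor random Hamiltonian with chiral unitary
symmetry on a cube of side $L$ in dimension $d\ge3$. Each bond carries
channels of geometrically spaced strengths, shifted by independent random
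variables attached to the plaquettes. The number of orbitals per site serves
as a cutoff and must be at least a constant times $\ln L$, but the conductance
$g>0$ of a bond is fixed and arbitrary. We prove that, as $L\to\infty$, the
levels closest to zero converge in distribution to the Bessel process of chiral
random matrix theory, for every topological number. The renormalized mean level
spacing is obtained exactly in terms of a determinant. Its expansion in $1/g$
reproduces the two-loop term of the nonlinear $\sigma$ model. For topological
number zero we also find the joint law of the levels and the wave function
intensities, which is not of Porter--Thomas form. The solution rests on a
representation of the zero-energy wave by a uniform spanning tree.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A Hamiltonian whose matrix elements only connect two different sublattices has
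chiral symmetry. Its spectrum is symmetric about zero, and the levels closest to
zero have statistics of their own. In the chiral unitary class (AIII), random
matrix theory (RMT) predicts that these levels, in units of the mean spacing,
form the Bessel point process \cite{VZ,Forrester}. This prediction is applied
both to the Dirac operator of QCD and to bipartite conductors.

For a spatially extended system the usual justification is the supersymmetric
nonlinear $\sigma$ model \cite{Efetov}. Its constant mode gives RMT, and the
other modes are expanded in the inverse conductance \cite{KM,AA}. Takahashi
\cite{Takahashi} carried out this program for class AIII. He emphasized that
the nonzero modes change the mean level spacing itself, an effect that goes back
to Gade and Wegner \cite{Gade}, and that RMT is recovered only in units of the
renormalized spacing
\begin{equation}
\frac1{\tilde\Delta}=\frac1\Delta\Bigl[1+\sum_{q\ne0}\Pi_2(q)
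+\frac12\Bigl(\sum_{q\ne0}\Pi(q)\Bigr)^2+\cdots\Bigr].
\label{pert}
\end{equation}
Here $\Pi$ is the diffusion propagator and $\Pi_2$ comes from the double-trace
term of the action. For $d\ge3$ the sums are dominated by short wavelengths and
do not decrease with the sample size. The expansion parameter is therefore the
inverse conductance of a single cell. This leaves three questions about a large
sample with a fixed cell conductance. Do the lowest levels follow RMT? What is
$\tilde\Delta$? What is the law of the wave functions? The last one is posed as
a future problem in Ref.~\cite{Takahashi}.

Rigorous results on level statistics mostly concern other regimes. Hard-edge
universality is known for mean-field matrices \cite{TV}. Bulk universality for
one-dimensional band matrices \cite{SS,YY} and delocalization for band matrices
in $d\ge3$ \cite{DYYY} have been proved when the conductance of a block grows as
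a power of the system size. For the Anderson model in $d\ge3$, a recent preprint
proves the existence of absolutely continuous spectrum at fixed weak disorder
\cite{OAI1}. Yang and Yin \cite{YangYin} prove RMT statistics for this model
when the disorder tends to zero as a power of $L$, and report work in progress
on fixed weak disorder. RMT statistics at fixed weak disorder have been obtained
on random regular graphs \cite{OAI2}. We know of no earlier proof for a
nearest-neighbor Hamiltonian on cubes of $\Z^d$ with bounded conductance per
bond. In the chiral case there is the further difficulty that the density of
states (DOS) at zero energy obeys no a priori bound. It is expected to diverge
in $d=2$ \cite{Gade,MDH}.

In this paper we answer the three questions for a solvable model, in every
dimension $d\ge3$ and for every bond conductance $g>0$. No expansion in $1/g$ is
used. The model is special in three respects. Its channel strengths form a
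geometric sequence. It contains a plaquette disorder, which plays the role of
suppressing the vortices of the $\sigma$ model field. Finally, the number of
orbitals per site must grow at least logarithmically with $L$, although the added
orbitals do not raise the conductance. For this model we prove convergence in
distribution to the Bessel process, a closed formula for $\tilde\Delta$, and a
limit law for the wave function intensities.

The paper is organized as follows. In Sec.~\ref{tree} we define the model and
express its zero-energy wave through a spanning tree. The results are summarized
in Sec.~\ref{summary}, and the rest of Sec.~\ref{level} treats the levels and
wave functions. The mean level spacing is calculated in Sec.~\ref{renorm}.
Section~\ref{conc} contains a discussion. Auxiliary estimates are proved in two
appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
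\section{Spanning tree representation}
\label{tree}

\subsection{Model}

Let $\Lambda=\{1,\dots,L\}^d$ with $d\ge3$, and $N=L^d$. The even and odd sites
form the sublattices $A$ and $B$. We write $x$ for a site of $A$, $y$ for a site
of $B$, and $r$ for either. On a bond $e=(x,y)$ put $\nabla h(e)=h(y)-h(x)$. The
adjoint is $\nabla^*j(y)=\sum_{e\ni y}j_e$, $\nabla^*j(x)=-\sum_{e\ni x}j_e$.
The Laplacian is $\Lap=\nabla^*\nabla$, and $G$ is its pseudoinverse.

For a plaquette $P$ let $c_P$ be equal to $+1,-1,+1,-1$ on its four successive
bonds and zero elsewhere. These vectors span $\ker\nabla^*$. Define
\begin{equation}
\alpha=\sum_P U_Pc_P+\beta .
\label{alpha}
\end{equation}
The $U_P$ are uniform on $[-\frac12,\frac12]$. The $\beta_e$ have a common
bounded symmetric law, and $\beta=0$ is allowed. All are independent.

Fix $g>0$ and an integer cutoff $K$. Site $r$ carries $W_r=K\deg r$ orbitals.
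Each bond $e=(x,y)$ carries $2K$ channels $c=(e,k)$, $-K<k\le K$, and
\begin{equation}
H=\begin{pmatrix}0&X\\X^\dag&0\end{pmatrix},\qquad
X_{xy}=\sum_{c\ \mathrm{on}\ e}t_c\,a_cb_c^\dag,\qquad
t_c^2=\exp\Bigl(-\frac{k-\frac12+\alpha_e}{g}\Bigr).
\label{model}
\end{equation}
The blocks $X_{xy}$ vanish unless $x$ and $y$ are neighbors. The vectors
$a_c\in\C^{W_x}$ and $b_c\in\C^{W_y}$ are standard Gaussian: their components are
independent circular complex Gaussians of unit variance. They are independent of
each other and of $\alpha$. We put $Y=X^{-1}$ and denote averages by $\av{\cdot}$.
A \emph{probe} at $r$ is a further independent standard Gaussian vector in
$\C^{W_r}$, extended by zero to the other sites.

The proofs also use the model with \emph{charges}. These are given by a function
$q:\Lambda\to\Z$ with $\sum q=0$ and with $\sum|q|$ bounded independently of $L$.
The only change is that
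\begin{equation}
W_x=K\deg x-q(x),\qquad W_y=K\deg y+q(y).
\end{equation}
We then write $X^q$ and $Y^q$. For large $K$ the matrix $X^q$ is almost surely
invertible. Indeed, take a bounded integer $m$ with $\nabla^*m=q$ and select
$K+m_e$ channels on each bond. This selects $W_r$ channels at each site. If their
vectors are chosen orthonormal and all others zero, the polynomial $\det X^q$
does not vanish.

Throughout, $\delta_K$ denotes a quantity bounded by $CN^{C'}e^{-c'K}$, with
$c',C'>0$ depending only on $d$ and $g$. Constants $C$ may also depend on the law
of $\beta$ and on other fixed parameters, but not on $L$ or $K$. We assume
\begin{equation}
K\ge C_0\ln L ,
\label{cutoff}
\end{equation}
where $C_0=C_0(d,g)$ is so large that every $\delta_K$ below is $O(N^{-10})$.
There is no upper restriction on $K$.

\subsection{Derivation}

We first introduce two probability densities. For real $v$, let the states
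$k\in\Z$ be occupied independently with probabilities
$n_k(v)=1/(1+e^{(k-1/2)/g-v})$. Let $\cN(v)$ be the number of occupied states
with $k\ge1$ minus the number of empty states with $k\le0$. The Jacobi triple
product gives $\Prob(\cN(v)=m)\propto e^{mv-m^2/2g}$. Hence
$\Prob(\cN(v)=m)=p(v-m/g)$, where we define
\begin{equation}
p(v)=\Bigl(\sum_{j\in\Z}e^{jv-j^2/2g}\Bigr)^{-1},\qquad
f(v)=\frac{d}{dv}\Prob\Bigl(\cN\bigl(v+\tfrac1{2g}\bigr)\ge1\Bigr).
\end{equation}
In law, $\cN(v+1/g)=\cN(v)+1$ and $\cN(-v)=-\cN(v)$. It follows that $f$ is an
even probability density and that
\begin{equation}
gp(v)=g\int_{-1/2g}^{1/2g}f(v+s)\,ds .
\label{conv}
\end{equation}
Thus $gp$ is an even probability density too. Since $p$ has Gaussian decay, both
have all exponential moments.

On a finite connected graph, let $T$ be a uniform spanning tree. Given $T$, let
the $\zeta_e$ be independent, with density $f$ for $e\in T$ and $gp$ for
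$e\notin T$. Let $\beta$ be independent of these. For a function $h$ on the sites
put
\begin{equation}
\xi(h)=\frac1{2g}\sum_rh(r)\bigl(\deg_Tr-\av{\deg_Tr}\bigr)
+\sum_e\nabla h(e)\Bigl(\zeta_e+\frac{\beta_e}g\Bigr).
\label{xih}
\end{equation}
Its law does not depend on the orientation of the bonds. Choose a root $o$ and
direct $T$ toward it. Let $r^+$ be the next site after $r$, and let $R(r)$ be the
effective resistance between $r$ and $o$ with unit resistors. We have
\begin{equation}
\sum_{r\ne o}\bigl[h(r^+)-h(r)\bigr]=\sum_rh(r)(\deg_Tr-2)+2h(o).
\label{parent}
\end{equation}

\begin{lemma}\label{mom}
The mean of \eqref{parent} is $-\nabla h\cdot\nabla R$. If $\max R$ and
$\max|\nabla h|$ are at most $C_1$, then
$\ln\av{e^{\xi(h)}}\le C\|\nabla h\|^2$, where $C$ depends on $C_1$ but not
otherwise on the graph. In particular $\av{\xi(h)^2}\le2C\|\nabla h\|^2$ for all $h$.
\end{lemma}

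Let $G_\infty$ be the decaying solution of $\Lap G_\infty=\delta_0$ on $\Z^d$, so that
\begin{equation}
\gamma=G_\infty(0)=\|\nabla G_\infty\|^2
=\int_{[-\pi,\pi]^d}\frac{d^d\theta}{(2\pi)^d}\frac1{\sum_i2(1-\cos\theta_i)} .
\end{equation}
Let $G_n$ be the Dirichlet Green function of $\Lambda_n=\{-n,\dots,n\}^d$ with
pole at $0$, extended by zero. With $\gamma_n=G_n(0)$ we have
$\|\nabla(G_n-G_\infty)\|^2=\gamma-\gamma_n\to0$.

By Pemantle's theorem \cite{Pemantle,LP}, the uniform spanning trees of any boxes
exhausting $\Z^d$, with free or wired boundary, converge locally to the same
limit, the uniform spanning forest. Use this forest in \eqref{xih}. The variance
bound of Lemma~\ref{mom} passes to the limit, because $R\le\gamma$ on wired
boxes. Therefore
\begin{equation}
\xi=\lim_{n\to\infty}\xi(G_n)
\label{xi}
\end{equation}
exists in mean square. It has all exponential moments and positive variance. On
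the cube $\Lambda$ we put $\xi_r=\xi(G(r,\cdot))$.

\begin{lemma}\label{lln}
On $\Lambda$ the entries of $G$, and hence $R$, are bounded uniformly in $L$. For
a uniformly chosen site $r$, $G(r,r)\to\gamma$ and $G(r,r')\to0$ in probability,
uniformly in $r'$. Put $\tilde\xi_r=\xi_r-[R(r)-G(o,o)-\gamma]/2g$. For $S=A$ or
$B$, and for continuous $F$ of at most exponential growth,
\begin{equation}
\frac1{|S|}\sum_{r\in S}F(\tilde\xi_r)\longrightarrow\av{F(\xi)}
\quad\text{in probability.}
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{apptree}. We now connect the tree with
the Hamiltonian. Let $\eta$ be a probe at $o\in A$ and define
\begin{equation}
\psi=Y^q\eta,\qquad \omega_c=t_cb_c^\dag\psi_y,\qquad
\sigma_x=1_{x=o}+\sum_{c\ \mathrm{at}\ x}|\omega_c|^2 .
\end{equation}
Let $\tau_x$ be Gamma variables of shape $W_x+1$, independent of each other and
of everything else. We describe the wave by the field
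\begin{equation}
u(y)=\ln\|\psi_y\|^2,\qquad u(x)=\ln(\sigma_x/\tau_x).
\end{equation}

\begin{proposition}\label{rep}
Up to an error $\delta_K$ in total variation, $u$ has the following law. The
variable $e^{-u(o)}$ is exponential with mean one and, independently of it,
\begin{equation}
u(r)-u(o)=\xi_r-\xi_o-\frac{R(r)}{2g}+\frac{Gq(r)-Gq(o)}g,\qquad r\in\Lambda .
\label{urep}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the density at fixed $\alpha$.} The pair $(\psi,\omega)$ is the
unique solution of the square linear system
\begin{equation}
\sum_{c\ \mathrm{at}\ x}a_c\omega_c-1_{x=o}\eta=0,\qquad
\omega_c-t_cb_c^\dag\psi_y=0 .
\end{equation}
We use the Kac--Rice formula (Theorem 6.2 of Ref.~\cite{AW}). For a smooth
Gaussian field with nondegenerate one-point laws and almost surely no degenerate
zeros, the mean density of zeros equals the density of the field at $0$ times the
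conditional mean of the absolute Jacobian. Put $Q_y=\|\psi_y\|^2$ and
$w_c=|\omega_c|^2$. On the set where these are positive, $(\psi,\omega)$ has density
\begin{equation}
\mathcal J\prod_x(\pi\sigma_x)^{-W_x}\prod_c\frac{e^{-w_c/(t_c^2Q_y)}}{\pi t_c^2Q_y},
\label{KR}
\end{equation}
where $\mathcal J$ is the conditional mean of $|\det|^2$ of the system. Different
scalar equations contain different Gaussians, so the rows remain independent
under the conditioning.

For independent rows $\ell_1,\dots,\ell_n$, the mean of $|\det|^2$ is the
coefficient of $s_1\cdots s_n$ in $\det\sum_is_i\langle\ell_i^\dag\ell_i\rangle$.
This is clear for fixed rows, and the coefficient is linear in each
$\ell_i^\dag\ell_i$.

Multiply the column of $\omega_c$ by $\omega_c$. In $\C^{W_y}$ use as a basis
$\psi_y$ together with an orthonormal basis of its complement. These changes
multiply $|\det|^2$ by $\prod w_c\prod Q_y$. Label the new columns by $c$, $y$
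and $y^\perp$. The conditional second moments of a row at $x$ and of the row of
$c$ are, respectively,
\begin{equation}
\diag(w)-\frac{ww^T}{\sigma_x},\qquad
w_c(e_c-e_y)(e_c-e_y)^T+t_c^2\,1_{y^\perp},
\end{equation}
where $w$ is restricted to the channels at $x$. Let $s_x$ be the sum of the
variables of the $W_x$ rows at $x$. The columns $y^\perp$ contribute the factor
$\prod_y(\sum_{c\ \mathrm{at}\ y}s_ct_c^2)^{W_y-1}$.

For the remaining block, consider the network with vertices $x,c,y$ and
conductances $s_xw_c$ on $(x,c)$, $s_cw_c$ on $(c,y)$, and $s_o$ from $o$ to the
ground. The block is the Schur complement obtained by eliminating the vertices
$x$ from the grounded Laplacian. By the matrix-tree theorem, its determinant is
the weighted sum over spanning trees divided by $\prod_xs_x\sigma_x$.

In such a tree, the channels joined to both ends form a spanning tree $T$ of
$\Lambda$, with one channel selected on each of its bonds. Let $I$ be the set of
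channels joined to $A$ only, and $I_r$ those at $r$. The variables $s_c$ with
$c\in I$ must be supplied by the columns $y^\perp$, and $s_x$ must occur to the
power $W_x$. Hence
\begin{equation}
|I_y|=W_y-1,\qquad |I_x|+\deg_Tx+1_{x=o}=W_x+1,
\label{constraint}
\end{equation}
and, with the sum restricted by these conditions,
\begin{equation}
\mathcal J=\prod_x\frac{W_x!}{\sigma_x}\prod_y\frac{(W_y-1)!}{Q_y}
\sum_{T,I}\prod_{c\in T}w_c\prod_{c\in I}t_c^2 .
\end{equation}

The angular integrations in \eqref{KR} give the measures
$\pi^{W_y}Q_y^{W_y-1}dQ_y/(W_y-1)!$ and $\pi\,dw_c$. The variable $P_x=e^{-u(x)}$
has conditional density $\sigma_x^{W_x+1}P_x^{W_x}e^{-\sigma_xP_x}/W_x!$. After
it is included, all factorials and all powers of $\pi$ and $\sigma_x$ cancel. The
integral over $w_c$ then gives $(1+t_c^2P_xQ_y)^{-1}$ for $c\notin T$, and
$t_c^2Q_y(1+t_c^2P_xQ_y)^{-2}$ for $c\in T$. There remains the measure
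$e^{-P_o}\prod P_x^{W_x+1}\prod Q_y^{W_y-1}du$. We distribute its powers among the
channels according to \eqref{constraint}. The resulting density of $u$ is
\begin{equation}
P_oe^{-P_o}\sum_{T,I}\ \prod_{c\in T}n_c(1-n_c)\prod_{c\in I}n_c
\prod_{c\notin T\cup I}(1-n_c),\qquad
n_c=n_k\bigl(\nabla u(e)-\alpha_e/g\bigr).
\label{density}
\end{equation}

\emph{Step 2: infinitely many channels.} Direct $T$ toward $o$. Call a channel
filled if it belongs to $I$, or if it belongs to $T$ and is directed from $B$ to
$A$. Let $m_e$ be the number of filled channels on $e$ with $k\ge1$ minus the
number of unfilled ones with $k\le0$. Each $y$ has one outgoing bond, and each
$x$ has $\deg_Tx-1+1_{x=o}$ incoming bonds. So \eqref{constraint} is equivalent
to $\nabla^*m=q$.

Define a measure $\Prob_\infty$ on $(\alpha,T,I,u)$ by the law of $\alpha$ and the
summand of \eqref{density}, but with $k$ running over all of $\Z$. We require
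the two numbers defining $m_e$ to be finite, and $\nabla^*m=q$. Put
\begin{equation}
v_e=\nabla u(e)-(m_e+\alpha_e)/g ,
\label{v}
\end{equation}
so that $n_c=n_{k-m_e}(v_e)$. Fix the bonds of $T$ and the $m_e$, and sum over the
channel configurations on a bond. For $e\notin T$ the result is $p(v_e)$. For
$e\in T$ use $n_k'=n_k(1-n_k)$. The result is the derivative at $v_e$ of
$\Prob(\cN(v)\ge1)$ if $e$ is directed from $A$ to $B$, and of
$\Prob(\cN(v)\ge0)$ otherwise. These are $f(v_e-1/2g)$ and $f(v_e+1/2g)$.

Let $\mathcal Z$ be the lattice of integer vectors in $\ker\nabla^*$. The class
of $\alpha-\beta$ is uniform on the torus $\ker\nabla^*/\mathcal Z$, since it is
the image of Haar measure under a surjective homomorphism. The sum over $m$ and
the average over $U$ therefore combine into an integral over $j=m+\alpha-\beta$
in the affine space $\nabla^*j=q$. Its measure gives unit volume to a cell of
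$\mathcal Z$.

The lattices $\mathcal Z$ and $\nabla\Z^\Lambda$ span orthogonal complements. Each
has covolume $\sqrt{\mathcal T}$, where $\mathcal T$ is the number of spanning
trees \cite{BHN}. At fixed $u(o)$ and $\beta$, Eq.~\eqref{v} is thus a bijective
affine change of variables with
\begin{equation}
dj\prod_{r\ne o}du(r)=\frac{g^b}{\mathcal T}\prod_edv_e ,
\label{jac}
\end{equation}
where $b$ is the number of bonds outside a spanning tree. Consequently
$\Prob_\infty$ is a probability measure. Under it, $P_o$ is an independent
exponential variable and $T$ is uniform. Moreover $v_e=\zeta_e$ outside $T$ and
$v_e=\zeta_e\pm1/2g$ on $T$, with the plus sign for the direction from $A$ to
$B$. Equations \eqref{v} and \eqref{parent} and Lemma~\ref{mom} now give
\begin{equation}
\nabla h\cdot\nabla u=\xi(h)-\frac{\nabla h\cdot\nabla R}{2g}+\frac{h\cdot q}g .
\end{equation}
The choice $h=G(r,\cdot)-G(o,\cdot)$ yields \eqref{urep}.

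\emph{Step 3: the cutoff.} Let $\mathcal G$ be the event that all channels with
$k\le-K$ lie in $I$ and none with $k>K$ lies in $T\cup I$. On $\mathcal G$ the
weight in $\Prob_\infty$ is a term of \eqref{density} multiplied by factors less
than one. The true law of $u$ therefore dominates the $u$ marginal of
$\Prob_\infty$ restricted to $\mathcal G$. It suffices to show
$\Prob_\infty(\mathcal G^c)\le\delta_K$.

By \eqref{v}, \eqref{urep} and the two lemmas, $m_e$ has bounded exponential
moments. Hence $\Prob_\infty(|m_e|>K/2)\le Ce^{-K}$. If $|m_e|\le K/2$ and
$\mathcal G$ fails on $e$, then a channel with $k-m_e\ge K/2$ lies in $T\cup I$,
or one with $k-m_e\le-K/2$ lies outside $I$. Since $\sum_kn_k(1-n_k)\le C$, a
union bound shows that such configurations on $e$ have total weight at most
$Ce^{|v_e|-K/2g}$. Their weight is also at most $p(v_e)$ or $f(v_e\mp1/2g)$.
Integrating the geometric mean of the two bounds gives $Ce^{-K/4g}$. A sum over
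the bonds completes the proof.
\end{proof}

\subsection{Comparison with other models}

The model \eqref{model} is an array of chaotic grains, and is related to the
chiral networks of Ref.~\cite{BC}. A channel of strength $t$ has transmission
$4t^2/(1+t^2)^2$. The mean total transmission of a bond increases to $4g$ as
$K\to\infty$, and in this sense $g$ is the bond conductance. For large $g$ the
weight $p(v)$ is close to a multiple of $e^{-gv^2/2}$. Comparison with the bosonic
part of the action of Ref.~\cite{Takahashi} identifies $g$ with $\pi D/\Delta V$
there. The conductance of the whole sample is then $gL^{d-2}$.

The cutoff $K$ should not be confused with a band width. By Eq.~\eqref{close} in
Appendix~\ref{appcut}, increasing $K$ by one changes the inverse eigenvalues only
by $O(e^{-K/4g})$, except with probability $\delta_K$.

In a $\sigma$ model the sum over integer $m$ is the Fourier representation of
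the compact $U(1)$ field, and its discreteness produces vortices. These are
believed to drive localization in the chiral classes \cite{KOPM}. They are absent
from the continuum expansion of Refs.~\cite{Gade,Takahashi}. The variables $U_P$
remove them exactly, by turning the sum into an integral. This is a lattice form
of the statistical tilt symmetry of random elastic media \cite{SVBO}. The
variables $\beta_e$ play the role of a bare double-trace coupling.

Related structures are known. A heuristic link between chiral hopping and optimal
dimer configurations was proposed in Ref.~\cite{MDH}. Tree sums occur in the
$H^{2|2}$ model \cite{DSZ} and in the law of the dual potentials of the
assignment problem \cite{Mordant}. Equation \eqref{jac} reflects the
decomposition of the Jacobian torus of a graph into cells labeled by spanning
trees \cite{ABKS}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
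\section{Level correlations}
\label{level}

\subsection{Summary of the results}
\label{summary}

In the following, $d\ge3$, $g>0$ and the law of $\beta$ are fixed, and
$L\to\infty$ with $K$ subject to \eqref{cutoff}. The symbol $\Rightarrow$ means
convergence of finite-dimensional distributions. With $\xi$ given by \eqref{xi},
define
\begin{equation}
\tilde\Delta=\frac\pi{\kappa N},\qquad \kappa=e^{-\gamma/2g}\av{e^\xi}\in(0,\infty).
\label{kappa}
\end{equation}
The Bessel process of index $\nu$ is the determinantal process
$0<z_1<z_2<\cdots$ with kernel
\begin{equation}
K_\nu(z,z')=\frac{\sqrt{zz'}}{z^2-z'^2}
\bigl[zJ_{\nu+1}(z)J_\nu(z')-z'J_\nu(z)J_{\nu+1}(z')\bigr].
\end{equation}
It is the limit of $2\sqrt n$ times the singular values of an $(n-\nu)\times n$
standard Gaussian matrix \cite{VZ,Forrester}.

\begin{theorem}[Levels]\label{thlevel}
Fix an integer $\nu\ge0$. In the model \eqref{model}, remove one orbital from each
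of $\nu$ independent uniformly chosen sites of $A$. Let $\e_1\le\e_2\le\cdots$ be
the positive eigenvalues of $H$. Then
$(\pi\e_j/\tilde\Delta)_j\Rightarrow(z_j)_j$, the Bessel process of index $\nu$.
\end{theorem}

\begin{theorem}[Wave functions]\label{thwave}
Let $\nu=0$, and let $\Phi_j$ be a normalized eigenvector belonging to $\e_j$. Let
$\eta_1,\eta_2,\dots$ be probes at independent uniformly chosen sites of $A$. Then
\begin{equation}
\Bigl(\frac{\pi\e_j}{\tilde\Delta},\ N|\eta_i^\dag\Phi_j|^2\Bigr)_{i,j}
\Rightarrow\Bigl(z_j,\ \frac{e^{\xi^{(i)}}}{\av{e^\xi}}\,E_{ij}\Bigr)_{i,j}.
\end{equation}
The $\xi^{(i)}$ are copies of $\xi$, the $E_{ij}$ are exponential with mean one,
and all of them are independent of each other and of the Bessel process.
\end{theorem}

Thus each site has a random envelope, common to all the lowest states, which
multiplies the Porter--Thomas fluctuations. A factorization of this kind was found
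in the $\sigma$ model for the Wigner--Dyson classes \cite{FM}. Since $\xi$ is not
constant, the limit differs from that of a mean-field matrix.

To state the formula for $\tilde\Delta$, put
\begin{equation}
\varphi(t)=\av{e^{t\beta_e/g}}\int gp(v)e^{tv}dv .
\end{equation}
Let $\Lap_n$ be the Dirichlet Laplacian of $\Lambda_n$. With
$\theta_e=t\nabla G_n(e)/2g$, define a matrix on $\Lambda_n$ by
\begin{equation}
S_n(r,r)=\sum_{e\ni r}\theta_e\coth\theta_e,\qquad
S_n(r,r')=-\frac{\theta_e}{\sinh\theta_e}\quad\text{for }e=\{r,r'\},
\end{equation}
with all other entries zero. The sum runs over all $2d$ bonds at $r$.

\begin{theorem}[Mean level spacing]\label{thspacing}
For real $t$ the limit $\mathcal D(t)=\lim_n\det S_n/\det\Lap_n$ exists, and
\begin{equation}
\av{e^{t\xi}}=\frac{\mathcal D(t)}{\cosh(t\gamma/2g)}
\prod_e\varphi\bigl(t\nabla G_\infty(e)\bigr).
\label{mgf}
\end{equation}
In particular the law of $\xi$ is symmetric, and
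\begin{equation}
\kappa=\frac{2\,\mathcal D(1)}{1+e^{\gamma/g}}\prod_e\varphi\bigl(\nabla G_\infty(e)\bigr).
\label{exact}
\end{equation}
As $g\to\infty$,
\begin{equation}
\ln\kappa=\frac{\gamma^2}{8g^2}
+\frac\gamma{2g^2}\Bigl(\av{\beta_e^2}-\frac1{12d}\Bigr)+O(g^{-4}).
\label{expansion}
\end{equation}
\end{theorem}

Theorem~\ref{thspacing} is proved in Sec.~\ref{renorm}, without using the present
section. Below we need from it only $\av{e^{-\xi}}=\av{e^\xi}$.

Proposition~\ref{rep} describes a single wave, whereas level correlations involve
many. We bridge this gap by applying it to every linear combination of $k$ waves.
This shows that the waves are jointly Gaussian at a typical site, up to the
envelope, and determines the law of $Y$ between distant sites. The spectrum is then
recovered from a large sample of entries of the inverse matrix, an idea due to Tao
and Vu \cite{TV}.

\subsection{Green function between distant sites}

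From now on $\eta_j$ and $\chi_i$ denote probes at independent uniformly chosen
sites $x_j\in A$ and $y_i\in B$.

\begin{proposition}\label{array}
For fixed $k$,
\begin{equation}
\bigl(\chi_i^\dag Y\eta_j\bigr)_{i,j\le k}\Rightarrow
e^{-\gamma/2g}\,\Xi_1\Gamma_1\Gamma_2^{-1}\Xi_2^{-1}.
\label{cauchy}
\end{equation}
Here $\Gamma_{1,2}$ are $k\times k$ standard Gaussian matrices, and $\Xi_{1,2}$ are
diagonal with entries distributed as $e^{\xi/2}$. All entries are independent.
\end{proposition}

We need the fact that charges are statistically equivalent to a rescaling of the
sites. It is proved in Appendix~\ref{appcut}.

\begin{lemma}\label{gauge}
Fix charges $q$ and sites $x_1,\dots,x_k,y_1,\dots,y_k$, and put $h=Gq$. The arrays
$\chi_i^\dag Y^q\eta_j$ and $e^{[h(y_i)-h(x_j)]/2g}\chi_i^\dag Y\eta_j$ can be
coupled so that they differ by at most $\delta_K$ with probability at least
$1-\delta_K$.
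\end{lemma}

\begin{proof}[Proof of Proposition~\ref{array}]
\emph{Step 1: isotropy.} Take $k$ probes $\eta_1',\dots,\eta_k'$ at a single site
$o\in A$, and put
\begin{equation}
\Psi=(Y\eta_1',\dots,Y\eta_k'),\qquad \Sigma=\frac{\Psi^\dag\Psi}{|B|\av{e^\xi}} .
\end{equation}
For each $j\le k$ form the row vector
\begin{equation}
\varrho_j=W_{x_j}^{-1/2}\sum_{c\ \mathrm{at}\ x_j}a'_{jc}\,t_cb_c^\dag ,
\end{equation}
with new independent standard Gaussian scalars $a'_{jc}$. Up to normalization,
this is the row of an additional orbital at $x_j$. Condition on the variables of
the model and on the $\eta_j'$. The $2k$ rows $\chi_i^\dag\Psi$ and $\varrho_j\Psi$
are then independent. For $\lambda\in\C^k$, the conditional means of
$\exp(2i\,\mathrm{Re}\,\chi_i^\dag\Psi\lambda)$ and
$\exp(2i\,\mathrm{Re}\,\varrho_j\Psi\lambda)$ are
\begin{equation}
\frac1{|B|}\sum_y\exp\bigl(-\|(\Psi\lambda)_y\|^2\bigr),\qquad
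\frac1{|A|}\sum_x\exp\Bigl(-\frac1{W_x}\sum_{c\ \mathrm{at}\ x}
|t_cb_c^\dag\Psi\lambda|^2\Bigr).
\label{char}
\end{equation}

For fixed $\lambda\ne0$ the vector $\sum_j\lambda_j\eta_j'/\|\lambda\|$ is a probe
at $o$, so Proposition~\ref{rep} applies. Outside an event of probability
$\delta_K$, the quantities in the exponents of \eqref{char} are
$\Theta e^{\tilde\xi_y}$ and, for $x\ne o$, $\Theta e^{\tilde\xi_x}\tau_x/W_x$. Here
\begin{equation}
\Theta=\|\lambda\|^2\exp\bigl(u(o)-\xi_o-[G(o,o)+\gamma]/2g\bigr)
\end{equation}
does not depend on the site, and $\ln\Theta$ is tight. We have $\tau_x/W_x\to1$ in
probability, uniformly in $x$. Lemma~\ref{lln} with $F(s)=e^s$ gives
$\lambda^\dag\Sigma\lambda/\Theta\to1$. In particular $\Sigma$ is tight.

The same lemma shows that the empirical law of $\tilde\xi_r$ on each sublattice
tends to the law of $\xi$. The functions $s\mapsto\exp(-\Theta e^s)$ are bounded and
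Lipschitz uniformly in $\Theta$. Hence both expressions in \eqref{char} differ by
$o(1)$, in probability, from the average of
$\exp(-e^\xi\lambda^\dag\Sigma\lambda)$ over an independent $\xi$.

Pass to a subsequence on which $\Sigma\Rightarrow\Sigma_\infty$. Multiply the $2k$
conditional characteristic functions and take the mean. This gives
\begin{equation}
(\chi^\dag\Psi,\ \varrho\Psi)\Rightarrow
\bigl(\Xi_1\Gamma_1\Sigma_\infty^{1/2},\ \Xi_2\Gamma_2\Sigma_\infty^{1/2}\bigr),
\label{iso}
\end{equation}
where the rows have been collected into $k\times k$ matrices, and $\Sigma_\infty$ is
independent of the other factors.

\emph{Step 2: $\Sigma_\infty$ is invertible.} Let $d_j$ be the leading $j\times j$
minor of $\chi^\dag\Psi$, with $d_0=1$. Subtract from $Y\eta_j'$ the combination of
$Y\eta_1',\dots,Y\eta_{j-1}'$ that makes it orthogonal to $\chi_1,\dots,\chi_{j-1}$,
and call the result $\psi$. Then $\chi_j^\dag\psi=d_j/d_{j-1}$.

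Compress $X$ to the orthogonal complement of $\eta_1',\dots,\eta_{j-1}'$ on $A$ and
of $\chi_1,\dots,\chi_{j-1}$ on $B$. The compression maps $\psi$ to the projection
of $\eta_j'$. It has the law of $X^q$ with $q=(j-1)\delta_o-\sum_{i<j}\delta_{y_i}$,
and the projections of $\eta_j'$ and $\chi_j$ are probes for it. Thus
$|d_j/d_{j-1}|^2$ is distributed as $e^{u(y_j)}$ times an exponential variable. By
Proposition~\ref{rep} and Lemmas~\ref{mom} and \ref{lln}, its logarithm is tight.
By induction $\ln|d_k|$ is tight. So the first limit in \eqref{iso} is almost surely
invertible, and so is $\Sigma_\infty$.

It follows that $\Sigma_\infty$ cancels in the ratio, and along the full sequence
\begin{equation}
(\chi^\dag\Psi)(\varrho\Psi)^{-1}\Rightarrow\Xi_1\Gamma_1\Gamma_2^{-1}\Xi_2^{-1}.
\label{ratio}
\end{equation}

\emph{Step 3: identification of the ratio.} With probability tending to one the
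sites $o,x_1,\dots,x_k$ are distinct. Project the directions $\eta_1',\dots,\eta_k'$
out of $X$. The remaining matrix has the range of $\Psi$ as its kernel. Append the
$k$ rows $\sqrt{W_{x_j}}\varrho_j$. Given the sites, the result has the law of $X^q$
with
\begin{equation}
q=k\delta_o-\sum_j\delta_{x_j}.
\end{equation}
Its inverse maps the unit vector of the $j$th new orbital to the $j$th column of
$\Psi(\varrho\Psi)^{-1}$ divided by $\sqrt{W_{x_j}}$. The law of $X^q$ is invariant
under independent unitary rotations at the sites. So the probe $\eta_j$ may be
replaced by $\|\eta_j\|$ times this unit vector. Since $\|\eta_j\|^2/W_{x_j}\to1$,
the array $\chi_i^\dag Y^q\eta_j$ has the limit \eqref{ratio}.

For $h=Gq$, Lemma~\ref{lln} gives $h(y_i)\to0$ and $h(x_j)\to-\gamma$ in
probability. Lemma~\ref{gauge} now yields \eqref{cauchy}.
\end{proof}

\subsection{A moment bound}

Random probes could miss a low-lying state concentrated on few sites. The next
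bound excludes this. Let $\av{\cdot}_{\rm pr}$ be the average over the probes and
their positions at fixed $Y$.

\begin{proposition}\label{fourth}
The random variables $\av{|\chi^\dag Y\eta|^4}_{\rm pr}$ are tight.
\end{proposition}

\begin{proof}
Let $Z_{yx}$ be the squared Hilbert--Schmidt norm of the block $Y_{yx}$. The average
in question is at most $4(|A||B|)^{-1}\sum_{x,y}Z_{yx}^2$.

Let $\psi=Y\eta$ with $\eta$ a probe at $x$. Given $Y$, the variable $\|\psi_y\|^2$
has mean $Z_{yx}$ and second moment at most $2Z_{yx}^2$. By the Paley--Zygmund
inequality it exceeds $Z_{yx}/2$ with probability at least $1/8$. By Markov's
inequality $\|\psi_{y'}\|^2$ exceeds $16Z_{y'x}$ with probability at most $1/16$.
Together with Proposition~\ref{rep} and Lemmas~\ref{mom} and \ref{lln}, this gives
\begin{align}
\Prob(Z_{yx}>t)&\le8\,\Prob\bigl(e^{u(y)}>t/2\bigr)\le C/t+\delta_K,\label{tail}\\
\Prob(Z_{yx}>tZ_{y'x})&\le16\,\Prob\bigl(e^{u(y)-u(y')}>t/32\bigr)\le Ct^{-6}+\delta_K .
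\end{align}
The matrix $X^\dag$ has the form \eqref{model} with the sublattices exchanged, so
the second bound also holds for $Z_{yx}/Z_{yx'}$.

Fix $x_0$ and $y_0$. Each ratio $Z_{yx}/Z_{y_0x_0}$ exceeds $t$ with probability at
most $Ct^{-3}+\delta_K$. With probability $1-O(1/N)$ all these ratios are at most
$N$, and truncated at $N$ they have bounded second moments. Their mean square over
$x$ and $y$ is therefore tight. So is $Z_{y_0x_0}$, by \eqref{tail}.
\end{proof}

\subsection{From the Green function to the spectrum}

We now prove Theorems~\ref{thlevel} and \ref{thwave}. For $p\ge1$ put
\begin{equation}
M=\frac{Y^\dag Y}{|A||B|},\qquad M_p=\tr M^p,\qquad
M_p^{ij}=|A|\,\eta_i^\dag M^p\eta_j .
\label{moments}
\end{equation}

\emph{The array determines the moments.} We have
$\langle\eta\eta^\dag\rangle_{\rm pr}=1/|A|$ and
$\langle\chi\chi^\dag\rangle_{\rm pr}=1/|B|$. Hence $M_p^{ij}$ is the mean of
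\begin{equation}
\prod_{l=1}^p\overline{(\hat\chi_l^\dag Y\hat\eta_{l-1})}\ (\hat\chi_l^\dag Y\hat\eta_l),
\qquad\hat\eta_0=\eta_i,\quad\hat\eta_p=\eta_j,
\label{product}
\end{equation}
over new probes $\hat\chi_1,\dots,\hat\chi_p,\hat\eta_1,\dots,\hat\eta_{p-1}$. For
$M_p$ one also averages over a new probe $\hat\eta_0=\hat\eta_p$. At fixed $Y$ the
$p$ conjugated factors are independent, and so are the other $p$ factors. By the
Cauchy--Schwarz inequality, the mean square of \eqref{product} is at most
$\av{|\chi^\dag Y\eta|^4}_{\rm pr}^p$.

Average $s$ copies of \eqref{product} with independent new probes. This is a fixed
polynomial in a finite array of the form \eqref{cauchy} and its conjugate. It
approximates the moment with mean square error at most
$s^{-1}\av{|\chi^\dag Y\eta|^4}_{\rm pr}^p$. By Proposition~\ref{fourth} the error
tends to zero in probability as $s\to\infty$, uniformly for large $L$. Thus the
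variables \eqref{moments} converge jointly in distribution, and their limit is
determined by the right side of \eqref{cauchy}. The argument used only that limit,
the isotropy of the probes, and the tightness of the fourth moment.

\emph{A mean-field model with the same limit.} Let $\Gamma$ be an $n\times n$
standard Gaussian matrix. Replace $|A|$ and $|B|$ by $n$, and take
\begin{equation}
Y=\kappa\sqrt n\,\Gamma^{-1},\qquad
\eta=\frac{e^{-\xi/2}}{\sqrt{n\av{e^\xi}}}\,\eta^0,\qquad
\chi=\frac{e^{\xi/2}}{\sqrt{n\av{e^\xi}}}\,\chi^0 .
\label{mf}
\end{equation}
Here $\eta^0,\chi^0$ are standard Gaussian in $\C^n$, and each probe has its own copy
of $\xi$. Both kinds of probe have covariance $1/n$.

Let $\varrho$ consist of the first $k$ rows of $\Gamma$, and let $\Psi$ be an
orthonormal basis of the kernel of the other rows. The first $k$ columns of
$\Gamma^{-1}$ are $\Psi(\varrho\Psi)^{-1}$. The matrices $\chi^{0\dag}\Psi$ and
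$\varrho\Psi$ are independent and standard Gaussian. The vectors $\eta_j^0/\sqrt n$
are asymptotically orthonormal. By unitary invariance,
$n^{-1/2}\chi^{0\dag}\Gamma^{-1}\eta^0\Rightarrow\Gamma_1\Gamma_2^{-1}$. In view of
\eqref{kappa}, the model \eqref{mf} satisfies \eqref{cauchy}.

In this model $\av{|\chi^\dag Y\eta|^4}_{\rm pr}\le CM_1^2$, and
$M_1=\av{|\chi^\dag Y\eta|^2}_{\rm pr}$. By the Paley--Zygmund inequality, the
tightness of $\chi^\dag Y\eta$ implies that of $M_1$. The moments \eqref{moments}
therefore have the same joint limit in the two models.

\emph{The case $\nu=0$.} Let $\mu_1\ge\mu_2\ge\cdots$ and $\phi_j$ be the eigenvalues
and normalized eigenvectors of $M$. The numbers $M_p$ and $M_p^{ii}$ are the moments
of order $p-1$ of the measures
\begin{equation}
\sum_j\mu_j\delta_{\mu_j},\qquad
\sum_j\mu_j\,|A|\,|\eta_i^\dag\phi_j|^2\,\delta_{\mu_j},
\end{equation}
which are supported in $[0,M_1]$. Convergence of the moments implies weak convergence
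of these measures. So each $\mu_j$ extends to a continuous function on the closure of
the set of moment sequences. The same holds for $|A||\eta_i^\dag\phi_j|^2$ at points
where $\mu_j$ is positive and simple.

In the model \eqref{mf}, $\mu_j\Rightarrow4\kappa^2/z_j^2$, and these limits are
positive and distinct. Jointly with this,
$n|\eta_i^\dag\phi_j|^2\Rightarrow e^{-\xi^{(i)}}E_{ij}/\av{e^\xi}$. The same limits
then hold on the lattice. There $\mu_j=1/(|A||B|\e_j^2)$, the ratios $|A|/N$ and
$|B|/N$ tend to $1/2$, and the restriction of $\Phi_j$ to $A$ is $\phi_j/\sqrt2$.
Since $\xi$ is symmetric, this proves Theorem~\ref{thwave}, and
Theorem~\ref{thlevel} for $\nu=0$.

\emph{The case $\nu>0$.} By unitary invariance at each site, removing the $\nu$
orbitals is equivalent in law to projecting $\eta=(\eta_1,\dots,\eta_\nu)$ out of
$X$. The pseudoinverse of the resulting matrix is $Y$ followed by the orthogonal
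projection that annihilates the columns of $Y\eta$. Thus $M$ is replaced by
\begin{equation}
M-M\eta(\eta^\dag M\eta)^{-1}\eta^\dag M .
\end{equation}
The traces of its powers are rational functions of \eqref{moments}, whose
denominators are powers of $\det(M_1^{ij})_{i,j\le\nu}$. This determinant is almost
surely positive in the limit. Indeed, in the model \eqref{mf} the first $\nu$
eigenvectors alone contribute a matrix with a positive definite limit. So the
eigenvalues again have the same limit in the two models. In \eqref{mf} the projection
turns $\Gamma$ into an $(n-\nu)\times n$ standard Gaussian matrix. This completes the
proof of Theorem~\ref{thlevel}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Renormalization of the mean level spacing}
\label{renorm}

\begin{proof}[Proof of Theorem~\ref{thspacing}]
Identify all sites outside $\Lambda_n$ to a single root, and let $\xi^{[n]}$ be
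$\xi(G_n)$ on this wired graph. Here $R\le\gamma$. By Lemma~\ref{mom}, replacing
$G_n$ by $G_l$, $l\le n$, changes $\xi^{[n]}$ by at most $C(\gamma-\gamma_l)$ in mean
square. Local convergence of the wired tree then gives $\xi^{[n]}\Rightarrow\xi$. The
same lemma bounds all exponential moments, so
$\langle e^{t\xi^{[n]}}\rangle\to\langle e^{t\xi}\rangle$.

Put $\lambda=t/2g$ and $\theta_{rr'}=\lambda[G_n(r')-G_n(r)]$. By \eqref{conv}, the
average over $\zeta$ and $\beta$ gives the factor
$\prod_e\varphi(t\nabla G_n(e))\prod_{e\in T}(\theta_e/\sinh\theta_e)$. By
Lemma~\ref{mom}, the mean of \eqref{parent} for $h=G_n$ is $-R(0)=-\gamma_n$. Therefore
\begin{equation}
\bigl\langle e^{t\xi^{[n]}}\bigr\rangle=e^{\lambda\gamma_n}
\prod_e\varphi\bigl(t\nabla G_n(e)\bigr)
\Bigl\langle\prod_{r\in\Lambda_n}
\frac{\theta_{rr^+}e^{\theta_{rr^+}}}{\sinh\theta_{rr^+}}\Bigr\rangle .
\label{wired}
\end{equation}
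By the directed matrix-tree theorem, the last average is the determinant of the
Laplacian with rates $\theta e^\theta/\sinh\theta=\theta\coth\theta+\theta$, divided by
$\det\Lap_n$. We have $\sum_{r'\sim r}\theta_{rr'}=-\lambda\delta_0(r)$. Conjugation
with $e^{\lambda G_n}$ therefore turns this Laplacian into
$S_n-\lambda\delta_0\delta_0^T$.

Applying the Laplacian to the constant function shows that
\begin{equation}
\bigl[(S_n-\lambda\delta_0\delta_0^T)e^{\lambda G_n}\bigr](r)
=\sum_{r'\sim r,\ r'\notin\Lambda_n}\frac{\theta_{rr'}}{\sinh\theta_{rr'}} .
\end{equation}
The right side and $S_n$ are even in $\lambda$. The odd part of the equation is
$S_n\sinh(\lambda G_n)=\lambda\cosh(\lambda\gamma_n)\delta_0$. The inequality
$\theta\coth\theta-1\ge1-\theta/\sinh\theta\ge0$ shows that $S_n\ge\Lap_n>0$. Hence
$\lambda S_n^{-1}(0,0)=\tanh\lambda\gamma_n$, and
\begin{equation}
\det(S_n-\lambda\delta_0\delta_0^T)
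=\frac{e^{-\lambda\gamma_n}}{\cosh\lambda\gamma_n}\det S_n .
\end{equation}
Insert this into \eqref{wired}. The product over the bonds converges, because
$\nabla G_n\to\nabla G_\infty$ in $\ell^2$ and $\ln\varphi$ is smooth, even, and zero
at the origin. So $\mathcal D(t)$ exists and \eqref{mgf} holds. Its right side is even
in $t$, and $t=1$ gives \eqref{exact}.

It remains to expand for large $g$. Poisson summation gives, uniformly in $v$,
\begin{equation}
gp(v)=\sqrt{g/2\pi}\,e^{-gv^2/2}\bigl[1+O(e^{-2\pi^2g})\bigr].
\end{equation}
We integrate this against $\cosh tv-1$ and use $\|\nabla G_\infty\|^2=\gamma$ to get
\begin{equation}
\sum_e\ln\varphi\bigl(\nabla G_\infty(e)\bigr)
=\frac\gamma{2g}+\frac{\gamma\av{\beta_e^2}}{2g^2}+O(g^{-4}).
\end{equation}
Since $S_n\ge\Lap_n$, the logarithm of $\det S_n/\det\Lap_n$ differs from
$\tr\Lap_n^{-1}(S_n-\Lap_n)$ by at most half the square of this trace. The entries of
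$\Lap_n^{-1}$ are bounded by $\gamma$. They tend to $\gamma$ on the diagonal and to
$\gamma-1/2d$ between neighbors. For $t=1$ we have $\sum_e\theta_e^2\to\gamma/4g^2$,
and so
\begin{equation}
\ln\mathcal D(1)=\frac\gamma{4g^2}\Bigl[\frac{2\gamma}3
+\frac13\Bigl(\gamma-\frac1{2d}\Bigr)\Bigr]+O(g^{-4}).
\end{equation}
Finally $\ln[2/(1+e^{\gamma/g})]=-\gamma/2g-\gamma^2/8g^2+O(g^{-4})$. The sum of the
three contributions is \eqref{expansion}.
\end{proof}

We can now compare with Eq.~\eqref{pert}. Since $\kappa\to1$ as $g\to\infty$, the bare
spacing is $\Delta=\pi/N$, and $\Delta/\tilde\Delta=\kappa$. With the lattice
dispersion, the propagators of Ref.~\cite{Takahashi} give $\sum_q\Pi=\gamma/2g$ and
$\sum_q\Pi_2=g_1\gamma/4g^2$, where $g_1$ is the double-trace coupling per bond.

The terms of order $1/g$ cancel in \eqref{expansion}, as \eqref{pert} requires. The
term $\gamma^2/8g^2$ is exactly $\frac12(\sum_q\Pi)^2$. The remaining term has the form
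of $\sum_q\Pi_2$, with $g_1=2\av{\beta_e^2}-1/6d$. Thus \eqref{exact} is a
nonperturbative form of \eqref{pert} for this model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and conclusions}
\label{conc}

For the model \eqref{model} in $d\ge3$ with $K\ge C_0\ln L$, we have proved the
separation of scales proposed in Ref.~\cite{Takahashi}, at every fixed bond
conductance. In the limit the short-wavelength fluctuations enter the lowest levels
only through the number $\kappa$. They enter the intensities at distant sites only
through independent envelopes $e^\xi$. Both are determined by the uniform spanning
forest. The dimension is used through the finiteness of $\gamma$. Its divergence in
$d=2$ is consistent with the singular DOS predicted there \cite{Gade,MDH}.

The special form of the disorder is essential to the proof, which uses \eqref{alpha}
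in Proposition~\ref{rep} and in Lemma~\ref{gauge}. It also explains why no threshold
in $g$ appears. With the bond disorder $\beta$ alone, vortices are present, and a
localized phase can be expected at small $g$ \cite{KOPM}. Our results do not cover
that case, nor a number of orbitals independent of $L$.

The theorems assert convergence in distribution. We have not proved convergence of the
averaged correlation functions, and we have not calculated the finite-size corrections
of Refs.~\cite{KM,AA,Takahashi}. The chiral orthogonal and symplectic classes also
remain open. For them the Jacobian in \eqref{KR} is not the squared modulus of a
determinant with independent rows, so the derivation of the tree sum does not apply.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for the spanning tree}
\label{apptree}

\begin{proof}[Proof of Lemma~\ref{mom}]
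Let $\Lap_o$ be the Laplacian with a Dirichlet condition at $o$, so that
$\Lap_o^{-1}(r,r)=R(r)$. The directed matrix-tree theorem, followed by conjugation with
$e^h$, gives
\begin{equation}
\Bigl\langle\exp\sum_{r\ne o}[h(r^+)-h(r)]\Bigr\rangle
=\frac{\det(\Lap_o+V)}{\det\Lap_o},\qquad
V(r)=\sum_{r'\sim r}\bigl(e^{h(r')-h(r)}-1\bigr).
\label{treedet}
\end{equation}
The term of first order in $h$ is $-R\cdot\Lap h=-\nabla h\cdot\nabla R$. This is the
stated mean.

The matrix $\Lap_o+V$ is positive definite, since its quadratic form on $\phi$ is
\begin{equation}
\sum_{\{r,r'\}}e^{h(r)+h(r')}\bigl[e^{-h(r)}\phi(r)-e^{-h(r')}\phi(r')\bigr]^2,
\qquad\phi(o)=0 .
\end{equation}
By the concavity of $\ln\det$, the logarithm of \eqref{treedet} is at most
\begin{equation}
\sum_rR(r)V(r)\le-\nabla h\cdot\nabla R+e^{\max|\nabla h|}(\max R)\,\|\nabla h\|^2 .
\end{equation}
Apply this to $h/2g$. Given $T$, the variables $\zeta_e+\beta_e/g$ are independent and
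centered, and have all exponential moments. They contribute a factor at most
$e^{C\|\nabla h\|^2}$. The variance bound follows on replacing $h$ by $sh$ and letting
$s\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lln}]
The eigenvalues of $\Lap$ on the cube are $\sum_i2(1-\cos\theta_i)$, with
$\theta\in(\pi/L)\{0,\dots,L-1\}^d$. The normalized eigenfunctions are products of
cosines, with squares at most $2^d/N$. For $d\ge3$ it follows that
\begin{equation}
\frac{\tr G}N\to\gamma,\qquad G(r,r)\le2^d\frac{\tr G}N,\qquad
\sum_rG(r,r')^2\le\|G\|\,G(r',r')\le CL^2=o(N).
\end{equation}
Put $h_r=G_n(\cdot-r)$. For $r$ at distance greater than $n+1$ from the boundary,
\begin{equation}
0\le\|\nabla(G(r,\cdot)-h_r)\|^2=G(r,r)-\gamma_n+O_n(1/N).
\label{local}
\end{equation}
So $G(r,r)\ge\gamma_n-o(1)$ at all but $o(N)$ sites, while its average tends to
$\gamma$. This proves the statements about $G$. It also shows that
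$R(r)-G(o,o)-\gamma=G(r,r)-\gamma-2G(r,o)$ is bounded, and that the spatial average of
its absolute value tends to zero.

By Lemma~\ref{mom} the $\tilde\xi_r$ have uniformly bounded exponential moments of
every order. It thus suffices to treat bounded Lipschitz $F$, with $\xi_r$ in place of
$\tilde\xi_r$. By \eqref{local} and Lemma~\ref{mom} we may further replace $\xi_r$ by
$\xi(h_r)$ and omit the sites near the boundary. The mean error is at most
$C\sqrt{\gamma-\gamma_n}+o(1)$. For fixed $n$, Pemantle's theorem shows that the spatial
average of $\av{F(\xi(h_r))}$ tends to $\av{F(\xi(G_n))}$, evaluated in the forest.

For the variance we use the transfer current theorem \cite{BP}. It states that the
probability for given bonds to belong to $T$ is the corresponding principal minor of
the projection $\mathcal P=\nabla G\nabla^*$. Given $T$, the variables $F(\xi(h_r))$ with
disjoint bond windows are independent. Their conditional means are bounded linear
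combinations of the indicators that subsets of the window belong to $T$. Expanding the
minors bounds the covariance for two disjoint windows by $C_n\sum\mathcal P(e,e')^2$,
with $e$ in one window and $e'$ in the other. Since $\sum_{e'}\mathcal P(e,e')^2\le1$,
the spatial average has variance $O_n(1/N)$. Letting $L\to\infty$ and then $n\to\infty$
completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Removal of the charges}
\label{appcut}

We prove Lemma~\ref{gauge}.

\subsection{Relabeling of the channels}

Choose an integer $m^0$ with $\nabla^*m^0=q$. Then $\nabla h-m^0\in\ker\nabla^*$. The
class of $\alpha-\beta$ modulo $\mathcal Z$ is uniform, and its law is invariant under
translation. We can therefore couple $\alpha$ with a copy $\alpha'$, having the same
$\beta$, in such a way that
\begin{equation}
m=\alpha'-\alpha+\nabla h
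\end{equation}
is integer. We have $\nabla^*m=q$, and $|m_e|\le K_1$ for a constant integer $K_1$.

Relabel the channels by $k'=k-m_e$. Then
\begin{equation}
X^q_{xy}=e^{h(x)/2g}\,\hat X_{xy}\,e^{-h(y)/2g},
\end{equation}
where $\hat X$ has the form \eqref{model} with shifts $\alpha'$ and labels
$-K-m_e<k'\le K-m_e$. This accounts for the factor in the lemma, which is bounded.

It remains to compare $\hat X$ with the model without charges. Both have the following
two properties. The number of orbitals at a site equals the number of its channels with
nonpositive label. The upper and lower cutoffs on each bond lie between $K_0=K-K_1$ and
$K_0+2K_1$. We show that any such model is close to the model \eqref{model} with
cutoff $K_0$.

\subsection{Change of the cutoff}

Condition on the shifts and cutoffs. Drop the channels with $k'>K_0$. At every site,
compress to the orthogonal complement of the vectors of the channels with $k'\le-K_0$.
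The result $X_0$ is the model \eqref{model} with cutoff $K_0$. Let $Y_0$ be its inverse,
extended by zero.

Collect the $a_c$ and $b_c$ with $k'\le0$ as the columns of square matrices $\mathsf A$
and $\mathsf B$. They are block diagonal with standard Gaussian blocks, one for each
site. Put
\begin{equation}
J=(\mathsf B^\dag)^{-1}\diag(t_c^{-1})\,\mathsf A^{-1},\qquad
X_+=\sum_{k'>0}t_ca_cb_c^\dag .
\end{equation}
Then $\hat X=J^{-1}+X_+$, and $\hat X^{-1}=(1+JX_+)^{-1}J$. Define $J_0$ from $J$ by
setting $t_c^{-1}=0$ for $k'\le-K_0$. Define $X_{+0}$ from $X_+$ by dropping $k'>K_0$.

The operator $J_0$ annihilates the $a_c$ with $k'\le-K_0$, and its range is orthogonal
to the corresponding $b_c$. On the complements it inverts the compression of
$\sum_{-K_0<k'\le0}t_ca_cb_c^\dag$. Multiplying $X_0Y_0=1$ by $J_0$ therefore gives
$(1+J_0X_{+0})Y_0=J_0$. It follows that
\begin{equation}
(1+J_0X_{+0})^{-1}=1-Y_0X_{+0},\qquad Y_0=(1+J_0X_{+0})^{-1}J_0 .
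\end{equation}

Let $\varepsilon=1/48g$. Outside an event of probability $\delta_K$, the following
matrices have norm at most $e^{\varepsilon K}$:
\begin{itemize}
\item $\mathsf A^{-1}$ and $\mathsf B^{-1}$, because the least singular value of a
$W\times W$ standard Gaussian matrix is below $s$ with probability $1-e^{-Ws^2}$
\cite{Edelman};
\item the two matrices formed by all the $a_c$ and by all the $b_c$, by Markov's
inequality;
\item $Y_0$, by \eqref{tail} for the cutoff $K_0$ and a union bound. The proof of
\eqref{tail} does not use Lemma~\ref{gauge}.
\end{itemize}
Then $\|J\|$ and $\|X_+\|$ are at most $Ce^{2\varepsilon K}$. The differences $J-J_0$ and
$X_+-X_{+0}$ have norm at most $Ce^{2\varepsilon K-K/2g}$, and
$\|(1+J_0X_{+0})^{-1}\|\le Ce^{3\varepsilon K}$. A Neumann series gives
\begin{equation}
\|\hat X^{-1}-Y_0\|\le Ce^{12\varepsilon K-K/2g}=Ce^{-K/4g}.
\label{close}
\end{equation}
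The probes have norm at most $e^{\varepsilon K}$ except with probability $\delta_K$, and
their projections are probes for $X_0$. So the array of $\hat X$ and the array of the
model without charges are both within $\delta_K$ of an array of the model with cutoff
$K_0$, except with probability $\delta_K$. Gluing the two couplings proves
Lemma~\ref{gauge}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
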